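# Capacity of matrix channels with non-Gaussian multiplicative noise: cumulants and the limits of large-n universality

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the memoryless channel $Y=HX+Z$ with white Gaussian noise and a fixed peak power $P$. The $m\times n$ matrix $H$ has i.i.d. circularly symmetric entries and is unknown at both ends. For Gaussian entries the capacity grows like $\frac12\log m$, whatever $n$ is. We show that this law is exceptional. For every other sub-Gaussian entry distribution the capacity is of order $\min(n,\log m)\log m$, so of order $(\log m)^2$ for square matrices.

For $n\ge\log m$, small $P$, and a class of distributions that includes pure phase noise, the coefficient of $(\log m)^2$ is $1/[8\log(e^2R/P)]+O(P)$. Here $R$ is the radius of convergence of the cumulant series of an entry. If $n\ge\log m$ and each entry is the sum of a Poisson number of equally strong paths, the capacity is asymptotic to $(\log m)^2/(16\log\log m)$ at every power. Among distributions with a finite moment of order $q\ge2$, the fastest possible growth is $m^{2/(3q)+o(1)}$. In contrast, the limiting capacity per antenna of the partly known channel $\alpha I+\beta H$ depends only on the variance of the entries.

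## 1 Introduction

Many large-$n$ results about random matrices are insensitive to the distribution of the entries. Sengupta and Mitra [1], who computed several capacities of Gaussian matrix channels, expected this to hold for some of their results but did not pursue the matter. We ask whether it holds for their two formulae in which the receiver does not know the matrix.

The channel is

$$Y_i=\sum_{j=1}^nH_{ij}X_j+Z_i,\qquad i=1,\dots,m,\tag{1}$$

where the $Z_i$ are independent complex Gaussians of unit variance. The variables $\sqrt n\,H_{ij}$ are independent copies of a circularly symmetric variable $h$ with $E|h|^2=1$, drawn afresh at each channel use. Both ends know the law of $h$, and neither knows $H$. We impose the peak constraint

$$\sum_j|X_j|^2\le nP\tag{2}$$

and write $\mathcal C=\sup I(X;Y)$, in nats. For Gaussian $h$, the two formulae of [1] are

$$\mathcal C=\tfrac12\log\frac m{2\pi}+\log\log(1+P)+o(1)\tag{3}$$

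and, when $m=n$ and $H$ is replaced by $\alpha I+\beta H$,

$$\lim_{n\to\infty}\frac{\mathcal C}{n}=\log\Big(1+\frac{\alpha^2P}{1+\beta^2P}\Big).\tag{4}$$

We find that (4) is universal, while (3) fails even in its order of growth.

To see why, put $b_j=|X_j|^2/n$. Given $X$, the outputs are independent copies of

$$W_b+Z,\qquad W_b=\sum_j\sqrt{b_j}\,h_j.\tag{5}$$

We denote their density by $f_b$, and call $b$ admissible if $\sum b_j\le P$. If the power is spread evenly, the central limit theorem erases the law of $h$. But the transmitter may use only about $\log m$ antennas, with unequal powers. Each nonzero cumulant of (5) then reports a different power sum of $b$ and acts as a separate subchannel. The representation (5) also shows that $\mathcal C$ is nondecreasing in $m$, $n$ and $P$.

For Gaussian entries, transmit antennas in excess of the coherence time (here one symbol) are useless [2]. Formula (3) is an instance of the Clarke–Barron asymptotics [3]. Yang and Combes [4] have developed those asymptotics into a general theory of large receive arrays, in which a regular family with a fixed number of parameters yields $\frac12\log m$ per parameter. In our problem the number of useful parameters grows with $m$ and has to be determined.

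Two earlier ideas are used. Chen, De and Servedio [5] read power sums of weights from cumulants in order to test sparsity. Diakonikolas, Kane and Stewart [6], improving on [7], showed that $\epsilon$-covers of sums of $n$ Bernoulli variables have size $n\exp\Theta(\log^2(1/\epsilon))$ once $n$ is at least of order $\log(1/\epsilon)$. They used Taylor coefficients of the logarithm of the Fourier transform for the upper bound, and local invertibility of the parametrisation for the lower bound. Section 3 follows that plan for a different family. The leading constants of Sections 4 and 5 need sharper estimates, which we develop here.

Throughout, $m$ is large and

$$L=\tfrac12\log m .$$

Unless stated otherwise, implied constants may depend on $P$ and the law of $h$, but not on $m$ or $n$. The longer derivations are in the appendices.

## 2 Cumulants as subchannels

Let $d(b,b')^2=\int(\sqrt{f_b}-\sqrt{f_{b'}})^2$, and let $D$ denote relative entropy. Using the same $h_j$ for both inputs, convexity of $D$ gives

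$$d(b,b')^2\le D(f_b\|f_{b'})\le\sum_j\big(\sqrt{b_j}-\sqrt{b'_j}\big)^2.\tag{6}$$

The density $f_b$ is unchanged by permuting $b$ or appending zeros. Adding an independent variable cannot increase $d$, so for concatenated vectors

$$d\big((b^1,b^2),(b'^1,b'^2)\big)\le d(b^1,b'^1)+d(b^2,b'^2).\tag{7}$$

The first lemma is a version of the standard relation between mutual information and metric entropy [8, 9].

**Lemma 1.** (a) *If the admissible vectors can be divided into $\mathcal N$ classes of $d$-diameter at most $\delta$, then $\mathcal C\le\log\mathcal N+O((1+m\delta^2)L)$.*

(b) *If $\mathcal N$ admissible vectors have mutual distances at least $\delta$, then $\mathcal C\ge\min(\log\mathcal N,\,m\delta^2/2)-3$.*

For the rest of this section $h$ is *light-tailed*, meaning that $Ee^{t|h|}<\infty$ for some $t>0$. Define

$$M(s)=Ee^{2\sqrt s\,\mathrm{Re}\,h}=\sum_{k\ge0}\frac{E|h|^{2k}}{k!^2}s^k,\qquad \log M(s)=\sum_{k\ge1}c_ks^k.\tag{8}$$

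Then $c_1=1$, and the Gaussian has $M(s)=e^s$. Let $R\in(0,\infty]$ be the radius of convergence of the second series. Fix $0<r<\min(1,R)$ with $\sum|c_k|r^k\le2r$. In particular $|c_k|\le2r^{1-k}$, and $|\log M(s)|\le2|s|$ for $|s|\le r$.

Put $p_k(b)=\sum_jb_j^k$ and $\theta_k(b)=k!\,c_k\,p_k(b)$. For $|s|\max_jb_j<R$, independence gives

$$M_b(s):=\int e^{2\sqrt s\,\mathrm{Re}\,y}f_b(y)\,dy=\exp\Big(s+\sum_{k\ge1}\theta_k(b)\frac{s^k}{k!}\Big).\tag{9}$$

The next two lemmas say roughly that the receiver resolves each $\theta_k$ to accuracy $e^{-L}=m^{-1/2}$, and learns nothing further.

**Lemma 2.** *Let $P'\le\min(P,1)$ and $1\le k_1<\dots<k_K\le N\le L/10$. Let $\Omega$ be a compact set of inputs with $\sum b_j\le P'$ and $\max b_j\le r/(4N)$. If the image of $\Omega$ under $(\theta_{k_1},\dots,\theta_{k_K})$ has volume $V$, then*

$$\mathcal C\ge\min\{2L^2,\;KL+\log V-6P'NK\}-O(K\log L).$$

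Set $N_0=\lfloor L/100\rfloor$ and $\epsilon=e^{-L}/L$. Call a threshold $\tau\in[1/m,r]$ *allowed* if $6L\tau<R$ and

$$\sum_{k>N_0}|c_k|\,P\tau^{k-1}(6L)^k\le e^{-3L}.\tag{10}$$

The threshold $\tau_1=e^{-400}r/(6L)$ is allowed for large $m$, since the sum is then at most $24PLe^{-400N_0}$. So is the smaller threshold $L^{-2}$. We make no attempt to optimise numerical constants.

**Lemma 3.** *Let $b,b'$ be admissible, with all entries at most an allowed $\tau$. If $|\theta_k(b)-\theta_k(b')|\le\epsilon$ for all $k\le N_0$, then $d(b,b')^2=O(1/m)$.*

The three lemmas are proved in Appendix A. They yield an upper bound as follows.

At most $P/\tau$ entries of $b$ exceed $\tau$, and for each of them we record $\lceil m\sqrt{b_j}\rceil$. The remaining entries have $0\le p_k\le P\tau^{k-1}$, and we record their $\theta_1,\dots,\theta_{N_0}$ to within $\epsilon$. By (6), (7) and Lemma 3, two inputs with the same record have $d^2=O(1/m)$. Lemma 1(a) therefore gives, for every allowed $\tau$,

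$$\mathcal C\le\frac P\tau\log(2+m\sqrt P)+\sum_{k\le N_0}\log\Big(1+\frac{k!\,|c_k|P\tau^{k-1}}{\epsilon}\Big)+O(L).\tag{11}$$

We also need the generalised Vandermonde determinant. For positive $x_1,\dots,x_K$ and $1\le k_1<\dots<k_K$,

$$\big|\det(x_j^{k_i-1})\big|=\Delta(x)\,s_\lambda(x),\qquad\Delta(x)=\prod_{i<j}|x_i-x_j|.\tag{12}$$

The Schur polynomial $s_\lambda$ is nonzero, has nonnegative integer coefficients, and is homogeneous of degree $|\lambda|=\sum(k_i-i)$.

## 3 Light tails: arbitrary power, arbitrary number of antennas

Call $h$ *sub-Gaussian* if $Ee^{t|h|^2}<\infty$ for some $t>0$. Call it *regular* if it is light-tailed, $R<\infty$, and $|c_k|^{1/k}\to1/R$.

**Theorem 1.** *Fix $P>0$, and let $h$ be light-tailed and not Gaussian.*

(a) *Uniformly in $n$, $\mathcal C=O((\log m)^2)$. For each fixed $n$, $\mathcal C=\frac n2\log m+O_n(\log\log m)$.*

(b) *If $h$ is also sub-Gaussian or regular, then uniformly in $n$*

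$$\mathcal C\asymp\min(n,\log m)\,\log m,$$

*and $\mathcal C\sim\frac n2\log m$ whenever $n=o(\log m)$.*

By (a) and monotonicity in $n$, the Gaussian is the only light-tailed law whose square channel has capacity $O(\log m)$. The fixed-$n$ statement agrees with the parameter count of [3, 4]. Part (b) shows how far that count remains valid and where it saturates.

*Upper bounds.* Take $\tau=\tau_1$ in (11). Since $k!|c_k|\tau_1^{k-1}\le2$ for $k\le N_0$, we get $\mathcal C=O(L^2)$.

The vectors $(\sqrt{b_j})$ have an $m^{-1/2}$-net with at most $(1+2\sqrt{mP})^n$ points. By (6), the law of the whole output is within relative entropy $1$ of its law under some net point. Hence

$$\mathcal C\le n\log(1+2\sqrt{mP})+1=nL+O(n).\tag{13}$$

*A supply of large cumulants.* Under the hypotheses of (b), there are an integer $\nu$, a number $0<a\le1$ and indices $k_1<k_2<\cdots$ such that

$$k_i\le\nu i,\qquad|c_{k_i}|\ge a^{k_i}.\tag{14}$$

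This is immediate for regular $h$. For sub-Gaussian $h$ we have $E|h|^{2k}=O(k!\,t^{-k})$, so $M$ is entire of exponential type. If it had no zeros, Hadamard's theorem would give $M=e^s$, and $h$ would be Gaussian.

Let $s_1,\dots,s_J$ be the distinct zeros of least modulus, with multiplicities $\mu_l$. This modulus is $R$. Subtracting the poles $\mu_l/(s-s_l)$ from $M'/M$ leaves a function analytic in a larger disc, so

$$kc_kR^k=-\sum_{l=1}^J\mu_l(R/s_l)^k+o(1).$$

Any $J$ consecutive values of this sum are obtained by applying a fixed invertible Vandermonde matrix to a vector of constant length. Thus every sufficiently late block of $J$ indices contains a $k$ with $k|c_k|R^k$ above a fixed positive constant. This proves (14).

For (a), we use Marcinkiewicz's theorem [10]: a characteristic function that is the exponential of a polynomial is Gaussian. It shows that infinitely many $c_k$ are nonzero. So (14) holds for $i\le n$, with $\nu$ and $a$ depending on $n$.

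*Lower bound.* Let $K\le\min(n,L/(10\nu))$, $N=\nu K$ and $P'=\min(P,r/(4\nu))$. Use $K$ antennas, with powers in the box

$$\Omega:\qquad 2K+2j-1\le\frac{4K^2}{P'}\,b_j\le2K+2j,\qquad j=1,\dots,K.$$

On $\Omega$ we have $P'/(2K)\le b_j\le P'/K$ and $|b_i-b_j|\ge P'|i-j|/(4K^2)$. By (12), the Jacobian of $\Theta=(\theta_{k_1},\dots,\theta_{k_K})$ is nonzero there and has constant sign.

The map $\Theta$ is injective on $\Omega$. Indeed, $\Theta(b)-\Theta(b')=G(b-b')$, where column $j$ of $G$ is the average of $\partial\Theta/\partial b_j$ between $b_j'$ and $b_j$. By multilinearity, $\det G$ is an average of Jacobians at points of $\Omega$, so it is nonzero.

The volume of the image therefore satisfies

$$V\ge\Big(\frac{P'}{4K^2}\Big)^{K(K+1)/2}\Big(\frac{P'}{2K}\Big)^{\sum(k_i-i)}\prod_{j<K}j!\;\prod_{i\le K}k_i!\,a^{k_i}.$$

Apply $k!\ge K^ke^{-K}$ to each factorial, and use $\sum k_i\le\nu K^2$. The powers of $K$ combine to $K^{-K}$, so $\log V\ge-O(K^2)$. Lemma 2 gives

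$$\mathcal C\ge KL-O(K^2+K\log L).$$

Take $K=\min(n,\lfloor\eta L\rfloor)$ with $\eta$ a small constant. Together with the upper bounds, this proves the theorem. ∎

## 4 Regular entries: small P

At low power the leading behaviour depends on the law of $h$ only through $R$.

**Theorem 2.** *Let $h$ be regular. There are constants $P_0,A>0$, depending only on its law, with the following property. Fix $0<P\le P_0$ and put*

$$\Lambda=\log\frac{e^2R}{P},\qquad K=\min\Big(n,\frac{\log m}{2\Lambda}\Big).$$

*Then for all sufficiently large $m$ and all $n$,*

$$\Big|\,\mathcal C-\Big(\frac K2\log m-\frac\Lambda2K^2\Big)\Big|\le AP(\log m)^2.$$

*In particular, for $n\ge\log m$,*

$$\Big|\frac{\mathcal C}{(\log m)^2}-\frac1{8\log(e^2R/P)}\Big|\le AP.\tag{15}$$

As $P\to0$, the error in (15) is smaller than every power of the main term.

For pure phase noise, $|h|=1$, we have $M(s)=I_0(2\sqrt s)=\prod_l(1+4s/j_l^2)$, where $j_l$ are the positive zeros of the Bessel function $J_0$. This law is regular, with $R=j_1^2/4\approx1.446$. For a product of two independent complex Gaussians (double Rayleigh fading), $M(s)=1/(1-s)$. Here $c_k=1/k$ and $R=1$.

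*Lower bound.* The Laguerre form of the Selberg integral ([11], Eq. 17.6.5), simplified by the duplication formula, reads

$$\int_{\mathbb R_+^K}\Delta(x)\,e^{-\sum x_i}\,dx=\prod_{k=1}^K2^{1-k}k!.$$

By homogeneity, with $S=K(K+1)/2$,

$$V_K(P):=\int_{x\ge0,\ \sum x_i\le P}\Delta(x)\,dx=\frac{P^{S}}{S!}\prod_{k=1}^K2^{1-k}k!.$$

Since $\sum_{k\le K}\log k!=\frac12K^2\log K-\frac34K^2+O(K\log 2K)$, Stirling's formula gives

$$\log\Big(V_K(P)\prod_{k\le K}k!\Big)=-\frac{K^2}2\log\frac{e^2}P+O(K\log2K).\tag{16}$$

Under the probability density $\Delta(x)/V_K(P)$, the vector $x/\sum x_i$ is distributed like the unordered eigenvalues of $GG^T/\mathrm{Tr}\,GG^T$. Here $G$ is a real standard Gaussian $K\times(K+1)$ matrix. In probability, the largest eigenvalue of $GG^T$ is $(4+o(1))K$ [12], and the trace is $(1+o(1))K^2$. So for large $K$, at least half of $V_K(P)$ comes from

$$\Omega=\Big\{b\in\mathbb R_+^K:\ \sum b_j\le P,\ \max b_j\le5P/K\Big\}.$$

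By Newton's identities, the map $b\mapsto(p_1,\dots,p_K)$ is $K!$-to-one almost everywhere. Its Jacobian is $K!\Delta(b)$. The image of $\Omega$ thus has volume at least $V_K(P)/2$.

Suppose that only finitely many $c_k$ vanish, and that $P\le r/20$. Each $p_k$ lies in $[0,1]$, so deleting the coordinates with $c_k=0$ cannot decrease the volume. Lemma 2 with $N=K$ now gives, for large integers $K\le\min(n,L/10)$,

$$\mathcal C\ge\min\Big\{2L^2,\ KL+\sum_{k\le K,\ c_k\ne0}\log|c_k|-\frac{K^2}2\log\frac{e^2}P-6PK^2\Big\}-O(L\log L).\tag{17}$$

For regular $h$ the sum equals $-\frac12K^2\log R+o(K^2)$. Choose $P_0\le r/20$ small enough that $\Lambda\ge10$. If the $K$ of the theorem exceeds $PL$, round it down and apply (17). Otherwise $KL\le PL^2$, and the bound $\mathcal C\ge0$ suffices.

The matching upper bound must show that additional antennas do not appreciably enlarge the set of attainable power sums. It is proved in Appendix B.

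## 5 Poisson number of paths: arbitrary power

Let $h$ be the sum of a Poisson number, with mean $\mu$, of independent copies of a circularly symmetric path gain $\zeta$, where $E|\zeta|^2=1/\mu$. When $\zeta$ is light-tailed, $c_k=\mu E|\zeta|^{2k}/k!^2$. This equals $\mu^{1-k}/k!^2$ for paths of constant modulus, and $\mu^{1-k}/k!$ for Gaussian paths. In both cases $R=\infty$, and the leading term can be found exactly.

**Theorem 3.** *Let $h$ be light-tailed, with $\log|c_k|\sim-\rho^{-1}k\log k$ for some $0<\rho<\infty$. For every fixed $P>0$ and $n\ge\log m$,*

$$\mathcal C\sim\frac\rho8\,\frac{(\log m)^2}{\log\log m}.$$

The constant is $1/16$ for paths of constant modulus and $1/8$ for Gaussian paths. It depends neither on the power nor on the mean number of paths.

*Proof.* We must show that $\mathcal C\sim\rho L^2/(2\log L)$. For the lower bound, use (17) with power $\min(P,r/20)$ and $K=\lfloor\rho L/\log L\rfloor$. Then $KL\sim\rho L^2/\log L$. The sum is asymptotic to $-K^2\log K/(2\rho)\sim-\rho L^2/(2\log L)$, and the other terms are of lower order.

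For the upper bound, take $\tau=(\log L)^2/L$. This is allowed, because the left side of (10) is at most

$$PL\sum_{k>N_0}\big(6k^{-1/(2\rho)}\log^2L\big)^k\le e^{-3L}.$$

The first term of (11) is $O(L^2/\log^2L)$. Since $k!\tau^k\le(\log L)^{2k}$, the $k$-th term of the sum in (11) is at most

$$\big(L+\log|c_k|+2k\log\log L\big)_++O(\log L).$$

The terms with $k\le L/\log^2L$ contribute $O(L^2/\log^2L)$. For the others, $\log k\sim\log L$ uniformly. Their contribution is at most

$$\sum_k\Big(L-(1-o(1))\frac{k\log L}\rho\Big)_++O(L\log L)=(1+o(1))\frac{\rho L^2}{2\log L}.\qquad∎$$

## 6 Heavy tails

A rare large entry of $H$ exposes a single $|X_j|$ to the receiver almost directly. The capacity can then grow like a power of $m$.

**Theorem 4.** *Fix $q\ge2$ and $P>0$. If $E|h|^q<\infty$, then uniformly in $n$*

$$\mathcal C=O\big(m^{2/(3q)}(\log m)^{2q+1}\big).$$

*There is a law with $E|h|^q<\infty$ for which $\mathcal C=m^{2/(3q)+o(1)}$ whenever $n\ge m^{2/(3q)}$.*

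The exponent can be understood as follows. Entries of size $T$ are seen often enough if $T\lesssim m^{1/q}$. Amplitudes $1/T,2/T,\dots,K/T$ can then be told apart, and they use power of order $K^3/T^2$. This permits $K\approx T^{2/3}$. The proof is in Appendix C. Under the variance assumption alone, the extreme growth is $m^{1/3+o(1)}$.

## 7 Matrix partly known: arbitrary entry distribution

**Theorem 5.** *Let $m=n$ and $Y=(\alpha I+\beta H)X+Z$, with real $\alpha,\beta$ and $P>0$ fixed. Under the constraint (2), formula (4) holds for every circularly symmetric $h$ with $E|h|^2=1$.*

The inputs that escape the central limit theorem occupy $o(n)$ coordinates and carry $o(n)$ nats. They dominate when $\alpha=0$, but are invisible on the scale of (4). Appendix D gives the details.

One question remains open. For sub-Gaussian or regular $h$, with $m=n$ and $P$ fixed, we have not shown that $\mathcal C/(\log m)^2$ converges. Theorem 1 bounds it above and below, and for regular $h$ and small $P$ Theorem 2 locates it to within $O(P)$.

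## Appendix A

**Proof of Lemma 1.** (a) In each class choose a member $b'$, and put

$$g(y)=(1-1/m)f_{b'}(y)+\frac1{m\pi(1+|y|^2)^2}.$$

Conditioning on the class gives $\mathcal C\le\log\mathcal N+m\sup_b D(f_b\|g)$, where $g$ belongs to the class of $b$. Write $f=f_b$ and $D(f\|g)=\int(f\log(f/g)-f+g)$. Since $f\le1/\pi$, we have $f/g\le m(1+|y|^2)^2$.

On $|y|\le m$, use $u\log u-u+1=O\big((1+\log^+u)(\sqrt u-1)^2\big)$. This region contributes

$$O(L)\int(\sqrt f-\sqrt g)^2=O\big(L(\delta^2+1/m)\big).$$

On $|y|>m$, the integrand is at most $f\log(m(1+|y|^2)^2)+g$. This region contributes $O(L/m^2)$, because $f$ and $f_{b'}$ have second moments at most $1+P$.

(b) Keep $\mathcal N'=\min(\mathcal N,\lfloor e^{m\delta^2/2}\rfloor)$ of the vectors, and use them with equal probability. Let $F_i$ be the corresponding densities of the whole output, and $\bar F$ their mean. For $i\ne l$,

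$$\int\sqrt{F_iF_l}\le(1-\delta^2/2)^m\le1/\mathcal N'.$$

Jensen's inequality and $\sqrt{\bar F}\le\mathcal N'^{-1/2}\sum_l\sqrt{F_l}$ give

$$D(F_i\|\bar F)\ge-2\log\int\sqrt{F_i\bar F}\ge\log\mathcal N'-\log4.$$

Average over $i$. The integer part costs at most $\log 2$ more. ∎

**Proof of Lemma 2.** Put $\delta=2Le^{-L}$, and let $b,b'\in\Omega$ satisfy $d(b,b')\le\delta$. Take $|s|\le N$ and write $\sqrt s=u+iv$. By Cauchy–Schwarz,

$$|M_b(s)-M_{b'}(s)|\le\delta\big(2M_b(4u^2)+2M_{b'}(4u^2)\big)^{1/2}\le2\delta\,e^{2u^2(1+2P')}.$$

The last step uses $4u^2\max(b_j,b_j')\le r$. Similarly, $|M_{b'}(s)|\ge\exp(u^2-v^2-2P'|s|)$. Hence

$$|M_b(s)/M_{b'}(s)-1|\le2\delta\,e^{(1+6P')|s|}\le4Le^{-0.3L}\le\tfrac12.$$

Taking the logarithm that vanishes at $s=0$, and using (9),

$$\Big|\sum_k\big(\theta_k(b)-\theta_k(b')\big)\frac{s^k}{k!}\Big|\le4\delta\,e^{(1+6P')|s|}.$$

Apply Cauchy's estimate on $|s|=k$, with $k!\le e\sqrt k\,(k/e)^k$. For $k\le N$ this gives

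$$|\theta_k(b)-\theta_k(b')|\le11\sqrt N\,e^{6P'N}\delta.$$

If a maximal $\delta$-separated subset of $\Omega$ has $\mathcal N$ points, the image of $\Omega$ is therefore covered by $\mathcal N$ cubes of side $22\sqrt Ne^{6P'N}\delta$. So $\log\mathcal N\ge\log V+KL-6P'NK-O(K\log L)$. Apply Lemma 1(b), noting that $m\delta^2/2=2L^2$. ∎

**Proof of Lemma 3.** Define the polynomials

$$Q(s)=\sum_{k\le N_0}\big(\theta_k(b)-\theta_k(b')\big)\frac{s^k}{k!},\qquad T=Q+\tfrac12Q^2=\sum_{k=1}^{2N_0}t_k\frac{s^k}{k!}.$$

Then $|t_k|\le\epsilon+2^k\epsilon^2\le2\epsilon$. Write $f_b-f_{b'}=u+v$, where $u=T(\nabla^2/4)f_{b'}$.

Let $\varphi(y)=e^{-|y|^2}/\pi$. We have $(\nabla^2/4)^k\varphi=(-1)^kk!\,\mathcal L_k(|y|^2)\varphi$, where the Laguerre polynomials $\mathcal L_k(|y|^2)$ are orthonormal with respect to $\varphi$. The functions $u$ and $f_{b'}$ are the convolutions of $T(\nabla^2/4)\varphi$ and $\varphi$ with the law of $W_{b'}$. Cauchy–Schwarz inside the convolution gives

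$$\int\frac{u^2}{f_{b'}}\le\int\frac{\big(T(\nabla^2/4)\varphi\big)^2}{\varphi}=\sum_kt_k^2\le8N_0\epsilon^2\le\frac1m.\tag{18}$$

To bound $v$, take Fourier transforms with kernel $e^{2i\,\mathrm{Re}(\bar\omega y)}$, and put $s=-|\omega|^2$. Then $\hat v=\hat f_b-(1+T(s))\hat f_{b'}$, and both $|\hat f_b|$ and $|\hat f_{b'}|$ are at most $e^{-|s|}$.

For $|s|\le6L$, the moduli of the terms of $Q$ sum to at most $\epsilon(6eL/N_0)^{N_0}\le e^{-0.9L}$. By (9) and (10),

$$\hat v=\hat f_{b'}\big(e^{Q+O(e^{-3L})}-1-Q-\tfrac12Q^2\big)=O\big(e^{-2.7L-|s|}\big).$$

For $|s|>6L$ we have $|T(s)|\le(|s|/6L)^{2N_0}\le e^{|s|/2}$, so $|\hat v|\le3e^{-|s|/2}$. Fourier inversion gives $\sup|v|=O(e^{-2.7L})$.

Considering separately the cases $|v|\le|u|$ and $|v|>|u|$ shows that

$$(\sqrt{f_b}-\sqrt{f_{b'}})^2\le4u^2/f_{b'}+2|v|.$$

By (18), the disc $|y|\le2L$ contributes $O(1/m)$ to $d^2$. Since $M_b(1)$ and $M_{b'}(1)$ are at most $e^{1+2P}$, Markov's inequality shows that both densities have mass $O(e^{-2\sqrt2L})=O(1/m)$ outside this disc. ∎

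## Appendix B

We prove the upper bound of Theorem 2. In this appendix $A$ denotes constants depending only on the law of $h$.

Split the entries of $b$ into three groups: those above $\tau_1$, those at most $L^{-2}$, and the rest. Record the first two groups as in (11). The first costs at most $APL^2$ nats. The second costs $O(L^2/\log L)$, because $k!|c_k|L^{-2(k-1)}\le2(rL)^{1-k}$ for $k\le N_0$.

The middle group has at most $\ell=\min(n,\lceil L^2\rceil)$ entries. After padding with zeros it lies in

$$\mathcal B=\{b\in[0,\tau_1]^\ell:\ p_1(b)\le P\}.$$

Put $R_1=Re^{-P}$, $B=\sup_k|c_k|R_1^k$ and $w_k=Bk!R_1^{-k}/\epsilon$. Let $\Phi=(w_kp_k)_{k\le N_0}$. If two vectors have images under $\Phi$ in the same unit cube, Lemma 3 applies to them.

It remains to count the closed cubes of a shifted grid $\xi+\mathbb Z^{N_0}$ that meet $\Phi(\mathcal B)$. We combine a Lagrange multiplier argument familiar from Vandermonde mappings [13] with an average over $\xi$, in the spirit of Vitushkin's covering estimates [14].

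*A representative for each cube.* For each such cube, choose $b^*$ maximising $p_{N_0+1}$ among the $b\in[0,\tau_1]^\ell$ whose image lies in the cube. Since $B\ge R_1$, we have $p_1(b^*)\le P_1:=P+\epsilon$. Let $I$ be the set of $k$ with $\Phi_k(b^*)\in\xi_k+\mathbb Z$.

Vary only the coordinates of $b^*$ that lie in $(0,\tau_1)$. Then $b^*$ is a local maximum of $p_{N_0+1}$ with the $p_k$, $k\in I$, held fixed. The gradients of these $|I|+1$ functions are therefore linearly dependent. So the varying coordinates are roots of a nonzero polynomial with at most $|I|+1$ monomials. By Descartes' rule, they take $j\le|I|$ distinct values $x_1>\dots>x_j$. Note that $j\le\min(n,N_0)$.

Choose $J\subset I$ with $|J|=j$. The *type* of $b^*$ consists of $J$, the multiplicities $n_1,\dots,n_j$ of the $x_i$, and the number $n_0$ of coordinates equal to $\tau_1$. There are at most $2^{N_0}(\ell+1)^{N_0+1}=e^{O(L\log L)}$ types.

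For a given type, the point $x$ lies in

$$U=\Big\{\tau_1>x_1>\dots>x_j>0,\ \sum x_i\le P_1\Big\}$$

and solves

$$\Psi_k(x):=w_k\Big(n_0\tau_1^k+\sum_in_ix_i^k\Big)\in\xi_k+\mathbb Z,\qquad k\in J.\tag{19}$$

The type and $x$ together determine $\Phi(b^*)$, which lies in at most $2^{N_0}$ cubes.

*Counting the solutions.* If $j=0$ there is one solution. Otherwise, let $\xi$ be uniform on the unit cube. By the area formula, the mean number of solutions of (19) in $U$ is $\int_U|\det\Psi'|$.

Since $w_k/w_{k-1}\le N_0/R_1$, equation (12) gives

$$|\det\Psi'|\le(\ell N_0)^j\Big(\prod_{i\le j}w_i\Big)\Delta(x)\,s_\lambda(z),\qquad z=N_0x/R_1.$$

Every $z_i$ is at most $1/2$. The Cauchy identity $\sum_\lambda s_\lambda(z)^2=\prod_{i,l}(1-z_iz_l)^{-1}$ therefore yields

$$s_\lambda(z)\le\exp\Big[\Big(\sum_iz_i\Big)^2\Big]\le e^{AP^2L^2}.$$

Also $\int_U\Delta\le V_j(P_1)$. By (16),

$$\log\int_U|\det\Psi'|\le jL-\frac{j^2}2\log\frac{e^2R_1}P+AP^2L^2+O(L\log L).$$

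Here $\log(e^2R_1/P)=\Lambda-P$. Sum over the types, and choose a shift for which the total number of solutions is at most its mean. The logarithm of the number of cubes is then at most

$$\max_{0\le j\le n}\Big(jL-\frac\Lambda2j^2\Big)+APL^2+O(L\log L).$$

The maximum is at most $KL-\Lambda K^2/2$. Combine the three groups by (7), and apply Lemma 1(a). For fixed $P$ and large $m$, the $o(L^2)$ terms are absorbed into $APL^2$. ∎

## Appendix C

**Upper bound in Theorem 4.** Put $U=m^{2/(3q)}$. Record the entries of $b$ above $1/U$ as in (11), at a cost of $O(UL)$. Let $W$ be the sum in (5) over the other entries, and let $f$ be the density of $W+Z$.

The probability that some summand of $W$ exceeds $U/L^2$ in modulus is at most

$$E|h|^q\,(L^2/U)^q\sum_jb_j^{q/2}=O\big(L^{2q}U^{1-3q/2}\big)=O(L^{2q}U/m).$$

The summands truncated at this level are centred, by symmetry. By Bernstein's inequality, their sum exceeds $U/2$ in modulus with probability $O(e^{-cL^2})$ for some $c>0$. So $f$ has mass $O(L^{2q}U/m)$ outside $|y|\le U$.

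The radial profile of $f$ is $\pi^{-1}E\exp\big(-(x-\mathrm{Re}\,W)^2-(\mathrm{Im}\,W)^2\big)$. This is entire in $x$, and has modulus below $1$ when $|\mathrm{Im}\,x|\le1$. Its Taylor coefficients at real points are therefore bounded by $1$.

At each integer in $[0,U+1]$, record the first $\lceil3\log_2m\rceil$ coefficients to within $m^{-3}$. This costs $O(UL^2)$ and determines $f$ on $|y|\le U$ to within $O(m^{-3})$. Two densities with the same record have $d^2\le\|f-f'\|_1=O(L^{2q}U/m)$. By (7) and Lemma 1(a), $\mathcal C=O(UL^{2q+1})$.

**Lower bound.** For $l\ge2$, let $|h|=T_l:=2^{l^2}$ with probability $\gamma_l=l^{-2}T_l^{-q}$. With the remaining probability, let $|h|$ equal the constant, less than $2$, that makes $E|h|^2=1$. Then $E|h|^q<\infty$.

Take the largest $l$ with $m\gamma_l\ge1$, and write $T=T_l$ and $\gamma=\gamma_l$. Set

$$\omega=20\sqrt{1+P},\qquad K=\big\lfloor(PT^2/25\omega^2)^{1/3}\big\rfloor.$$

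Then $K=m^{2/(3q)-o(1)}$. Since $T^q\le m/l^2$, also $K\le n$ for large $m$.

By the Gilbert–Varshamov argument, there are at least $e^{K/8}$ words $\sigma\in\{0,1\}^K$ at mutual Hamming distance at least $K/4$. To each of them assign the admissible input

$$\sqrt{b_j}=\omega(2K+2j+\sigma_j)/T,\qquad j=1,\dots,K.$$

Given two such words $\sigma,\sigma'$, let $\mathcal A$ be the union of the annuli

$$\big||y|-\omega(2K+2j+\sigma_j)\big|<\omega/2$$

over those $j$ with $\sigma_j\ne\sigma_j'$.

Let $E_j$ be the event that $|h_j|=T$ while all other $|h_i|<T$. Its probability is $(1-o(1))\gamma$. Given $E_j$, the other summands and the noise have total variance at most $1+P$. Their sum has modulus below $\omega/2$ with probability at least $0.99$. So under $\sigma$, the set $\mathcal A$ has probability at least $0.24K\gamma$.

Under $\sigma'$, the events $E_j$ contribute at most $0.01K\gamma$ to the probability of $\mathcal A$. The probability that some $|h_j|>T$, or that two of them equal $T$, is $o(K\gamma)$.

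In the remaining case all $|h_j|\le T_{l-1}$, and each summand has modulus at most $10\omega K4^{-l}$. Since $\mathcal A\subset\{|y|>2\omega K\}$, Bernstein's inequality bounds this contribution by $O(e^{-c4^l})=o(K\gamma)$. So under $\sigma'$, the set $\mathcal A$ has probability at most $0.02K\gamma$.

It follows that $d^2\ge(\sqrt{0.24}-\sqrt{0.02})^2K\gamma\ge K/(10m)$. Lemma 1(b) gives $\mathcal C\ge K/20-3$. ∎

## Appendix D

We prove Theorem 5, writing $\mathrm{Ent}$ for differential entropy.

**Lower bound.** This is the usual linear estimation bound, whose agreement with (4) was noticed in [1]. Let $X$ be uniform on the ball (2), so that $\mathrm{Ent}(X)=n\log(\pi eP)-o(n)$. Given $X$, the vector $\beta HX+Z$ is centred, with mean square norm at most $n(1+\beta^2P)$. With $\gamma=\alpha P/(1+(\alpha^2+\beta^2)P)$, it follows that

$$E|X-\gamma Y|^2\le\frac{nP(1+\beta^2P)}{1+(\alpha^2+\beta^2)P}.$$

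Bounding $\mathrm{Ent}(X|Y)$ by the entropy of an isotropic Gaussian with this mean square norm gives the lower half of (4).

**Upper bound.** Let $J=\{j:|X_j|^2>\sqrt n\}$, so that $|J|\le P\sqrt n$. For $j\in J$, obtain $\hat X_j$ by rounding the real and imaginary parts of $X_j$ towards zero to integers. Put $\hat X_j=0$ otherwise. Define

$$X'=X-\hat X,\qquad p=|X'|^2/n\le P,\qquad Y'=(\alpha I+\beta H)X'+Z.$$

The label $\Xi=(J,\hat X,\lceil np\rceil)$ takes $e^{O(\sqrt n\log n)}$ values. Given $\Xi$, the columns $H_J$ are independent of $X$, and together with $Y'$ they determine $Y$. Hence

$$I(X;Y)\le o(n)+\mathrm{Ent}(Y'|\Xi)-\mathrm{Ent}(Y'|X,H_J).$$

By the Gaussian maximum entropy bound, the first entropy is at most $nE\log\big(\pi e(1+(\alpha^2+\beta^2)p)\big)+o(n)$.

The second entropy is $n$ times the average over $X$ of the entropy of $Z+\beta\sum_{j\notin J}\sqrt{b_j}h_j$. These $b_j$ are at most $n^{-1/2}$, and their sum is $p-O(n^{-1/2})$.

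Consider any sequence of inputs along which $p\to p_*$. By Lindeberg's theorem the weighted sum converges in law to a Gaussian. After adding $Z$, the densities converge pointwise to the Gaussian density of variance $1+\beta^2p_*$. These densities $f$ are at most $1/\pi$, so $-f\log f\ge0$. By Fatou's lemma, the lower limit of their entropies is at least $\log(\pi e(1+\beta^2p_*))$.

Since $p$ ranges over a compact interval, a subsequence argument makes this bound uniform in the input. Thus

$$\frac{I(X;Y)}n\le E\log\Big(1+\frac{\alpha^2p}{1+\beta^2p}\Big)+o(1).$$

The logarithm is nondecreasing in $p$, and $p\le P$. ∎
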